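# On Binscatter and Simpson's Paradox: The Cost of Ruling Out Sign Reversals in Linear Plots with Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

A binscatter that controls for group fixed effects can slope downward even though the outcome rises with the regressor inside every group. We determine what it costs to exclude this form of Simpson's paradox among plots that are linear in the outcomes. We assume Poisson sampling with expected sample size $n$ and mean group size $T$, Lipschitz group densities bounded away from zero, and uncorrelated homoskedastic errors. First, consider binscatters on $J$ population-quantile bins that reproduce step functions. When the regressor is independent of the group and $n/(J\log^2J)\to\infty$, excluding the paradox is asymptotically free if and only if $T/J-\frac12\log J\to\infty$, and we find the exact variance inflation in the critical window. Second, among all linear plots that exclude the paradox, the minimax integrated mean square error for a Lipschitz regression function is of order $n^{-2/3}+\min\{T^{-2},(nT)^{-2/5}\}$. Without the requirement it is of order $n^{-2/3}$ for every $T$.

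*Keywords:* binned scatter plot, Simpson's paradox, fixed effects, heterogeneous effects, contamination bias, chain linking, minimax rates.

## 1 Introduction

Readers of a binned scatter plot look first at where it rises and where it falls. Researchers add controls so that these movements reflect comparisons among similar units. Cattaneo, Crump, Farrell, and Feng (2019, 2024; hereafter CCFF) recommend entering the controls additively, next to the bin indicators. They extend this advice to group fixed effects, and they note that under misspecification the plot is still a best semi-linear approximation.

This paper asks whether such a plot can be trusted for direction. Call a plot *faithful* if it is nondecreasing whenever the outcome is nondecreasing in the regressor within every group. Neither the semi-linear binscatter nor the residualized one is faithful in general. Our question is how much precision a researcher must give up to obtain a plot that is. We consider plots that are linear in the outcomes, as all least squares binscatters are for given bins. The results on precision use the sampling model of Assumption 1.

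Our first contribution identifies the faithful binscatters. Among those that reproduce step functions, it suffices to consider *chains*, which cumulate within-group comparisons of adjacent bins. The best chain solves a quadratic program in the group-by-bin counts.

Our second contribution is a sharp threshold for population-quantile bins. If the expected count in each group-by-bin cell exceeds $\frac12\log J$ by a diverging amount, the best chain has the same integrated mean square error (IMSE) as in CCFF, including constants. If each expected count falls short by a diverging amount, the relative variance diverges. For a regressor independent of the group, we compute the limit in between.

Our third contribution is the minimax rate over all faithful linear plots, binned or not, for Lipschitz regression functions. It has three regimes. With groups of bounded mean size, the rate falls from $n^{-2/3}$ to $n^{-2/5}$.

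Section 2 gives an informal overview and discusses related work. Section 3 defines faithfulness and characterizes faithful binscatters. Section 4 presents the threshold, and Section 5 the minimax rate. Section 6 makes recommendations for practice, and Section 7 concludes. All proofs are in the supplemental appendix.

## 2 Overview of Results

Consider two groups and three bins, with four observations in each bin and no noise.

**Table 1: Simpson's paradox after controlling for the group.**

| | Bin 1 | Bin 2 | Bin 3 |
|---|---|---|---|
| Group 1: outcome (count) | 0 (1) | 1 (2) | 42 (3) |
| Group 2: outcome (count) | 0 (3) | 1 (2) | 2 (1) |
| Semi-linear binscatter | −3 | −5 | 23 |

Both groups rise from the first bin to the second, but the plot falls. The regression estimates a single group difference, equal to 12, from all three bins. It then applies that difference in the first two bins, where the groups coincide. Replicating the data any number of times leaves the reversal unchanged.

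The mechanism is the contamination bias of Goldsmith-Pinkham, Hull, and Kolesár (2024), which does not arise with two treatment levels (Angrist, 1998). Faithfulness is a finite-sample version, for an entire curve, of the weak causality requirement of Blandhol, Bonney, Mogstad, and Torgovitsky (2022). Goldsmith-Pinkham et al. derive efficient convex weights for a fixed number of treatment arms and a fixed covariate distribution. We study many ordered arms, whose comparisons must add up to one curve, and groups that may be small.

### Contribution 1: Faithful Binscatters Are Chains

A chain sets each step between adjacent dots equal to a convex average of the corresponding within-group steps. Chaining is an old idea from index numbers. It underlies the accumulated local effects of Apley and Zhu (2020) and the chained difference-in-differences of Bellégo, Benatia, and Dortet-Bernadet (2024), who note that noise accumulates along the chain. Theorem 1 shows that faithfulness forces this form on binscatters that use cell means and reproduce step functions.

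### Contribution 2: A Threshold at Half of log J

If a group's weight stays the same from one step to the next, the noise in its cell means cancels along the chain. If the weight changes, some noise is passed on to all later dots. Weights must therefore change slowly, over about $\sqrt J$ bins.

However, a group's weight must be zero next to any bin in which it has no observations. With $\nu=T/J$ observations per cell, such bins occur about once every $e^{\nu}$ bins. The two scales meet at $\nu=\frac12\log J$. Theorem 2 proves that this is the threshold.

Zhang, Chen, and Giessing (2026) obtain an oracle variance for averaged local derivatives, with a fixed number of continuous covariates and a smooth regression function. Our favorable regime is consistent with their finding. To our knowledge, the threshold and the behavior at and below it are new.

### Contribution 3: Limits for All Linear Plots

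One could bridge empty cells, smooth across bins, or fit polynomials. Such devices can remove the logarithm, but a polynomial cost remains when groups are small. Table 2 summarizes Theorem 4.

**Table 2: Minimax IMSE for Lipschitz functions, with $G$ groups and $n=GT$.**

| Number of groups | Faithful linear plots | All linear plots |
|---|---|---|
| $G\le T^2$ | $n^{-2/3}$ | $n^{-2/3}$ |
| $T^2\le G\le T^3$ | $T^{-2}$ | $n^{-2/3}$ |
| $G\ge T^3$ | $(nT)^{-2/5}$ | $n^{-2/3}$ |

In the middle regime, multiplying the number of groups by $T$ does not improve the order of the error. The last column is a benchmark only. It is well known that additive fixed effects need not slow nonparametric estimation (e.g., Henderson, Carroll, and Li, 2008).

### Other Contributions: Technicalities

The minimax lower bound has two steps. An argument in the style of Korovkin (1953) shows that a faithful plot with small bias must rely on pairs from the same group with nearly equal regressors. A queueing recursion (Lindley, 1952) then builds a small perturbation of the data that such a plot must amplify. Slow rates caused by units that barely move also appear in Graham and Powell (2012), for average effects in a random coefficient model. In our lower bound the true effects are homogeneous, and the loss comes entirely from the guarantee.

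## 3 Formalizing Faithful Binscatter

We observe $(y_i,x_i,w_i)$, where $x_i\in[0,1]$, the $x_i$ are distinct, and $w_i\in\{1,\dots,G\}$ is a group label. The *design* is the collection of pairs $(x_i,w_i)$. The model is

$$y_i=m_{w_i}(x_i)+\epsilon_i, \tag{3.1}$$

where the errors have mean zero given the design. The fixed effects model of CCFF, without further covariates, is the special case

$$m_g(x)=\mu(x)+\lambda_g. \tag{3.2}$$

The level of $\mu$ is not identified, so we measure error by $\|h\|_\circ^2=\int_0^1(h-\int h)^2$.

**Definition 1.** A *linear plot* is a function $\widehat\theta(x)=\sum_i a_i(x)y_i$ whose square-integrable weights depend only on the design. It is *faithful* if $\widehat\theta$ is nondecreasing for every outcome vector that is nondecreasing in $x$ within each group.

Equivalently, the mean of the plot given the design is nondecreasing whenever all the $m_g$ are. Because the guarantee is conditional on the design, each $m_g$ may be arbitrarily related to its group's regressors, just as $\lambda_g$ may be. We do not study weaker guarantees that hold only on average over designs.

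### 3.1 Chains

Partition $[0,1]$ into intervals $\mathcal B_1,\dots,\mathcal B_J$. Cell $(g,j)$ consists of the observations of group $g$ in $\mathcal B_j$. It has count $N_{gj}$ and mean outcome $\bar y_{gj}$, and it is *occupied* if $N_{gj}>0$. Write $\mathbf N$ for the table of counts.

A *binscatter* is a linear plot that equals a constant $\widehat\beta_j$ on each $\mathcal B_j$. It is *exact* if noiseless data from (3.2), with $\mu$ constant on each bin, return $\mu$ up to a constant. The semi-linear binscatter regresses $y$ on bin and group indicators, and is exact whenever its contrasts are identified.

A *chain* is a binscatter with

$$\widehat\beta_{j+1}-\widehat\beta_j=\frac1G\sum_{g=1}^G v_{gj}\,(\bar y_{g,j+1}-\bar y_{gj}),\qquad 1\le j<J, \tag{3.3}$$

where the weights satisfy

$$v_{gj}\ge0,\qquad \frac1G\sum_g v_{gj}=1,\qquad v_{gj}=0\ \text{ if }N_{gj}N_{g,j+1}=0. \tag{3.4}$$

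**Theorem 1 (Faithful Binscatters).** *Fix any design and any bins.*

*(a) Every chain is exact and faithful. Conversely, an exact and faithful binscatter becomes a chain when each outcome is replaced by its cell mean. With uncorrelated homoskedastic errors, this replacement does not increase the integrated variance.*

*(b) Suppose $J\ge3$ and all cells are occupied. The semi-linear binscatter is faithful if and only if the group shares $N_{gj}/\sum_{g'}N_{g'j}$ do not depend on $j$.*

*(c) Statement (b) also holds for the residualized binscatter, with bins and cells formed from the group-demeaned regressor.*

The condition in (b) says that bin and group are independent in the sample, in which case no adjustment is needed. The condition in (c) holds, for example, if the groups' regressor values are translates of one another. Residualization can therefore be faithful in designs where semi-linear adjustment is not.

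## 4 Implementing Faithful Binscatter

The remaining results use one assumption.

**Assumption 1.** *The regressors of the $G$ groups form independent Poisson processes on $[0,1]$ with intensities $Tf_g$, where $T\ge1$. The $f_g$ are Lipschitz with a common constant, $0<\underline f\le f_g\le\bar f$, and $G^{-1}\sum_gf_g\equiv1$. Given the design, the errors have mean zero, have variance $\sigma^2>0$, and are uncorrelated.*

This is i.i.d. sampling of $(x_i,w_i)$ with a Poisson sample size of mean $n=GT$. The normalization of the $f_g$ measures $x$ in population ranks. From now on the bins have length $1/J$, so they are population-quantile bins, and we write $\nu=T/J$. In limits, $G$, $T$, $J$ and the $f_g$ may vary, while $\sigma$, $\underline f$, $\bar f$ and the Lipschitz constant are fixed.

Let $\sum^*$ denote a sum over occupied cells, and set $v_{g0}=v_{gJ}=0$.

**Lemma 1 (Variance of a Chain).** *Let Assumption 1 hold. Given the design, the integrated variance of (3.3) in the norm $\|\cdot\|_\circ$ is*

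$$V(v)=\frac{\sigma^2J}{n}\,\Pi(v),\qquad \Pi(v)=\frac1{JG}\sum\nolimits^*\frac{\nu}{N_{gj}}\,\mathcal E_{gj}(v),$$

*where, with $t_j=(j-1)(J-j)/J$,*

$$\mathcal E_{gj}(v)=\frac{j-1}{J}v_{g,j-1}^2+\frac{J-j}{J}v_{gj}^2+t_j\,(v_{gj}-v_{g,j-1})^2 .$$

Let $\widehat\theta^\star$ be the chain that minimizes $\Pi(v)$ subject to (3.4). This is a strictly convex quadratic program that uses only the table $\mathbf N$. Denote the minimum by $\Pi^\star$, with $\Pi^\star=\infty$ if no chain exists. By Theorem 1, $\Pi^\star\sigma^2J/n$ is the smallest variance of any exact and faithful binscatter. The next lemma shows that $\sigma^2J/n$ is the right benchmark.

**Lemma 2 (Semi-linear Benchmark).** *Let Assumption 1 hold, $J\to\infty$, $\nu\to\infty$ and $n/(J\log J)\to\infty$. Then the semi-linear binscatter has integrated variance $(1+o_{\mathbb P}(1))\,\sigma^2J/n$ given the design.*

To state the first main result, define

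$$\phi(a)=1-2a\int_0^\infty e^{-s}\tanh\Big(\frac{s}{2a}\Big)ds,\qquad \mathscr P(c)=\int_0^1\frac{du}{\phi\big(e^{-c}\sqrt{u(1-u)}\big)} .$$

**Theorem 2 (Sharp Threshold).** *Let Assumption 1 hold, $J\to\infty$ and $n/(J\log^2J)\to\infty$.*

*(a) If $\underline f\nu-\frac12\log J\to\infty$, then $\Pi^\star\to_{\mathbb P}1$.*

*(b) If $\bar f\nu-\frac12\log J\to-\infty$, then $\Pi^\star\to_{\mathbb P}\infty$. More precisely, $1/\Pi^\star=O_{\mathbb P}(e^{2\bar f\nu}/J)$.*

*(c) If $f_g\equiv1$ for all $g$ and $\nu-\frac12\log J\to c\in\mathbb R$, then $\Pi^\star\to_{\mathbb P}\mathscr P(c)\in(1,\infty)$.*

When $f_g\equiv1$, passing to subsequences shows that $\Pi^\star\to_{\mathbb P}1$ if and only if $\nu-\frac12\log J\to\infty$. A typical group appears in every bin only when $\nu-\log J\to\infty$. Half that many observations suffice here, even though a typical group then misses many bins.

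Above the threshold, the best chain matches canonical binscatter under (3.2). It also has a simple limit when (3.2) fails.

**Theorem 3 (IMSE and Interpretation).** *Suppose the conditions of Theorem 2(a) hold.*

*(a) Under (3.2), with $\mu$ fixed and continuously differentiable,*

$$\mathbb E\big[\|\widehat\theta^\star-\mu\|_\circ^2\,\big|\,\mathbf N\big]=(1+o_{\mathbb P}(1))\Big(\frac{\sigma^2J}{n}+\frac1{12J^2}\int_0^1\mu'(x)^2dx\Big).$$

*(b) Under (3.1), with all $m_g$ Lipschitz with a common fixed constant, $\|\widehat\theta^\star-\theta_n\|_\circ\to_{\mathbb P}0$, where*

$$\theta_n(x)=\int_0^x\sum_g\mathbb P[w_i=g\mid x_i=t]\;m_g'(t)\,dt .$$

Part (a) is the CCFF expansion for canonical binscatter, written in ranks. Their choice $J\asymp n^{1/3}$ therefore gives the same leading error once $T$ exceeds a suitable constant times $n^{1/3}\log n$. The limit in (b) is the accumulated local effect of Apley and Zhu (2020).

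## 5 Extension: All Linear Plots

We now drop both binning and exactness. Under (3.2), define

$$\mathcal R(\widehat\theta)=\sup_{\mu,\lambda}\ \mathbb E\|\widehat\theta-\mu\|_\circ^2,$$

where $\mu$ ranges over the 1-Lipschitz functions and $\lambda$ over $\mathbb R^G$. In this section $\asymp$ and $\gtrsim$ hide constants that depend only on $\sigma$, $\underline f$, $\bar f$ and the Lipschitz constant of the $f_g$.

**Theorem 4 (Minimax Cost of Faithfulness).** *Let Assumption 1 hold. The following statements hold uniformly over $G\ge1$ and $T\ge1$.*

*(a) Over faithful linear plots,*

$$\inf_{\widehat\theta}\mathcal R(\widehat\theta)\asymp n^{-2/3}+\min\{T^{-2},(nT)^{-2/5}\}.$$

*(b) Over all linear plots, $\inf_{\widehat\theta}\mathcal R(\widehat\theta)\asymp n^{-2/3}$.*

*(c) Every faithful linear plot satisfies*

$$\max_{\mu\in\{x,\ \sin x,\ \cos x\}}\mathbb E\|\widehat\theta-\mu\|_\circ^2\gtrsim\min\{T^{-4},(nT)^{-4/7}\}.$$

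The lower bounds hold even if the $f_g$ are known. The rate in (a) is attained by two binscatters that do not use them.

- **Equally weighted chain, for $T\le n^{1/4}$.** Use $J=\lceil(nT)^{1/5}\rceil$ bins. At each step, give equal weight to all groups present in both bins.
- **Nearest-cell average, for $T>n^{1/4}$.** Use $J=\lfloor\min\{T,n^{1/3}\}\rfloor$ bins. Form each group's own binscatter, fill each empty cell from that group's nearest occupied cell, and average over groups.

Part (c) shows that smoothness cannot remove the loss. With $T$ bounded, no faithful linear plot improves on $n^{-4/7}$ simultaneously at three analytic functions. That is slower than the unrestricted rate over the whole Lipschitz class. We do not claim that (c) is sharp.

## 6 Recommendations for Practice

When the direction of a plot matters and effects may differ across groups, our results suggest the following.

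**Step 1.** Tabulate the group-by-bin counts and compute the best chain. Its variance can be compared with the semi-linear variance before any outcomes are examined.

**Step 2.** If the two variances are close, plot the chain.

**Step 3.** If the chain is much noisier or does not exist, use one of the two plots of Section 5.

**Step 4.** If a local rise or dip appears only in the semi-linear plot, report that its interpretation relies on the groups sharing a common regression function.

## 7 Conclusion

For linear plots under Assumption 1, the cost of excluding Simpson's paradox is governed by group size. With large groups it vanishes to first order, and with small groups it changes the rate of convergence. Theorems 2 and 3 use population-quantile bins, whereas Theorem 1 and the lower bounds of Theorem 4 cover any bins chosen from the design. We have not treated heteroskedastic or dependent errors, confidence bands, or plots that are nonlinear in the outcomes.

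---

# Supplemental Appendix

Throughout, $C$ and $c_0$ are positive constants that may change from line to line. We write $u_j=j/J$, $\nabla v_{gj}=v_{gj}-v_{g,j-1}$ and $f_{gj}=J\int_{\mathcal B_j}f_g$. Under Assumption 1 the $N_{gj}$ are independent Poisson variables with means $\nu f_{gj}$, and $G^{-1}\sum_gf_{gj}=1$. The realized sample size is $N_\bullet$.

## SA-1 Structure of Faithful Plots

A *gap* $e$ is the interval between two consecutive observations of the same group. Its length is $|e|$, and $\Delta_ey$ is the right outcome minus the left outcome.

**Lemma SA-1.** *A faithful linear plot has the form $\widehat\theta(x)=\sum_eF_e(x)\Delta_ey+\text{const}$, where each $F_e$ is nondecreasing and depends only on the design.*

*Proof.* Let $\mathbf 1_e$ be the indicator of the observations of the group of $e$ that lie to the right of $e$. Then $y$ equals $\sum_e\Delta_ey\,\mathbf 1_e$ plus a combination of group indicators. A group indicator and its negative are both nondecreasing within groups, so its plot is constant. Let $F_e$ be the plot of $\mathbf 1_e$. ∎

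### Proof of Theorem 1

(a) Chains are exact and faithful by (3.3) and (3.4). For the converse, apply Lemma SA-1 to the cell-averaged data $\bar y$. Gaps inside a cell contribute nothing, so step $j$ equals $\sum_e\omega_e^j\Delta_e\bar y$. Here $\omega_e^j\ge0$, and $e$ runs over gaps that cross at least one bin edge.

Apply exactness to the step function with a unit jump at edge $l$. This gives

$$\sum_{e\text{ crosses }l}\omega^j_e=\mathbb 1(l=j).$$

Hence $\omega_e^j=0$ unless $e$ crosses edge $j$ and no other edge, and the remaining weights sum to one. The result is a chain. Cell averaging is an orthogonal projection, so it does not increase the Euclidean norm of the centered weight vector at any $x$.

(b) The semi-linear binscatter is exact and depends only on cell means. If it is faithful, it is therefore a chain. Write step $j$ as $\sum_ia_iy_i$. Least squares weights lie in the span of the regressors, so $a_i=\alpha_k+\gamma_g$ on cell $(g,k)$.

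For a chain, $a_i=0$ in any bin other than $j$ and $j+1$. Such a bin exists and contains every group, so $\gamma_g$ is constant. Thus neither $v_{gj}/N_{gj}$ nor $v_{gj}/N_{g,j+1}$ depends on $g$, and bins $j$ and $j+1$ have the same group shares.

Conversely, if the shares equal $p_g$ in every bin, the normal equations give $\widehat\beta_j=\sum_gp_g(\bar y_{gj}-\widehat\lambda_g)$. This plot is faithful.

(c) Demeaning $x$ preserves the order within groups. Dot $j$ is $\sum_gp_{gj}(\bar y_{gj}-\bar y_g)$, where $p_{gj}$ is the group share and $\bar y_g$ is the group mean. This is faithful if $p_{gj}$ does not depend on $j$.

Conversely, let $y$ be minus the indicator of cell $(g,1)$. For $j\ge2$, dot $j$ is a fixed positive multiple of $p_{gj}$. Faithfulness makes each $p_{gj}$ nondecreasing on $j\ge2$. The shares sum to one, so they are constant there. The indicator of cell $(g,J)$ shows in the same way that they are constant on $j\le J-1$. The two ranges overlap because $J\ge3$. ∎

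### Proof of Lemma 1

Set $\widehat\beta_1=0$. The coefficient of $\bar y_{gj}$ in $G\widehat\beta_k$ is $0$ for $k<j$, is $v_{g,j-1}$ for $k=j$, and is $-\nabla v_{gj}$ for $k>j$. A step function with values $b_k$ has $\|\cdot\|_\circ^2=J^{-2}\sum_{k<k'}(b_k-b_{k'})^2$. For these coefficients that sum equals $\mathcal E_{gj}/J$. The cell means are uncorrelated with variances $\sigma^2/N_{gj}$, and $n=GJ\nu$. ∎

**Lemma SA-2.** *Let Assumption 1 and (3.2) hold with $\mu$ $K$-Lipschitz, and let $\mu_J$ be the step function of its bin averages. For a chain whose weights depend only on $\mathbf N$,*

$$\mathbb E[\|\widehat\theta-\mu\|_\circ^2\mid\mathbf N]=\int(\mu-\mu_J)^2+V(v)+\mathrm{Rem},$$

$$0\le \mathrm{Rem}\le CK^2\big[V(v)J^{-2}+\min\{J^{-2},N_\bullet V(v)J^{-4}\}\big].$$

*Proof.* Put $r_i=\mu(x_i)-\mu_J(x_i)$. By exactness, $\widehat\theta-\mu_J$ is, up to a constant, the plot of $\epsilon+r$. This is a step function, so it is orthogonal to $\mu-\mu_J$.

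Given $\mathbf N$, the regressors are independent, with density proportional to $f_g$ in cell $(g,j)$. We have $|r_i|\le K/J$. Since $\mu-\mu_J$ integrates to zero on each bin and $f_g$ is Lipschitz, $b_i=\mathbb E[r_i\mid\mathbf N]$ satisfies $|b_i|\le CK/J^2$.

The plots of $\epsilon$, $r-b$ and $b$ are orthogonal in conditional expectation. The first contributes $V(v)$, and the second at most $V(v)K^2/(\sigma J)^2$. Each step of the third is at most $CK/J^2$ in absolute value, so it contributes at most $CK^2/J^2$. By Cauchy–Schwarz it also contributes at most $\sigma^{-2}V(v)\sum_ib_i^2$. ∎

## SA-2 The Threshold

Extend each row of $\mathbf N$ to all integers $j$ with independent Poisson$(\nu)$ counts. The added counts serve only to construct bounds on $\Pi^\star$.

Let $L_{gj}$ be the number of occupied cells among $j,j-1,\dots$ before the first empty one. Define $R_{gj}$ in the same way for $j+1,j+2,\dots$. Then (3.4) allows $v_{gj}>0$ exactly when $L_{gj},R_{gj}\ge1$. If cell $(g,j)$ is occupied, then

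$$(L_{g,j-1},R_{g,j-1})=(L_{gj}-1,R_{gj}+1). \tag{SA.1}$$

### Proof of Theorem 2(a)

*Lower bound.* Put $\tilde N_{gj}=N_{gj}/\nu$. Expanding the squares and using (3.4), every chain satisfies

$$0\le\frac1{JG}\sum\nolimits^*\frac{\frac{j-1}{J}(v_{g,j-1}-\tilde N_{gj})^2+\frac{J-j}{J}(v_{gj}-\tilde N_{gj})^2}{\tilde N_{gj}}\le\Pi(v)-\frac{J-1}{J}\Big(2-\frac{N_\bullet}{n}\Big). \tag{SA.2}$$

Since $N_\bullet/n\to_{\mathbb P}1$, we get $\Pi^\star\ge1-o_{\mathbb P}(1)$.

*Upper bound.* Let $\Lambda=\underline f\nu-\frac12\log J$ and $\ell=\min\{J,\sqrt J e^{\Lambda/2}\}$, so that $J/\ell^2\to0$. Define

$$h_{gj}=\min\{1,\ L_{gj}/\ell,\ R_{gj}/\ell\},\qquad s_j=\frac1G\sum_gf_{gj}h_{gj},\qquad v_{gj}=\frac{f_{gj}h_{gj}}{s_j}.$$

A union bound gives $\mathbb P[h_{gj}<1]\le2\lceil\ell\rceil e^{-\underline f\nu}\le4e^{-\Lambda/2}$.

Next, $G\Lambda/\log J\to\infty$. To see this, recall that $G\nu/\log^2J\to\infty$. If $\underline f\nu\le\log J$, then $G/\log J\ge\underline fG\nu/\log^2J$, and $\Lambda\to\infty$. Otherwise $\Lambda\ge\underline f\nu/2$.

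Fix $\eta>0$. The probability that, for some $j$, more than $\eta G$ groups have $h_{gj}<1$ is at most $J2^G(4e^{-\Lambda/2})^{\eta G}$, which tends to zero. Hence $\max_j|s_j-1|\to_{\mathbb P}0$, and $v$ satisfies (3.4) with probability tending to one.

We have $|h_{gj}-h_{g,j-1}|\le1/\ell$ and $|f_{gj}-f_{g,j-1}|\le C/J$. With probability tending to one, it follows that $|\nabla v_{gj}|\le C/\ell$ for all $g$ and $1<j<J$. Since $t_1=t_J=0$ and $t_j\le J$, we obtain $\mathcal E_{gj}\le f_{gj}^2+o_{\mathbb P}(1)$ uniformly.

The variables $\nu\mathbb 1(N_{gj}>0)/N_{gj}$ are independent, have bounded second moments, and have means $(1+o(1))/f_{gj}$ because $\nu\to\infty$. Therefore

$$\Pi(v)\le\frac1{JG}\sum_{g,j}f_{gj}+o_{\mathbb P}(1)=1+o_{\mathbb P}(1).\qquad∎$$

### Proof of Theorem 2(b)

Let $H=\lfloor J/2\rfloor$, and let $v$ be any chain. For an occupied cell with $k\le H$ we have $\mathcal E_{gk}\ge(k/4)(\nabla v_{gk})^2$. For $k=1$ this comes from the second term of $\mathcal E_{g1}$, and otherwise from $t_k\ge k/4$.

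Each nonzero $v_{gj}$ is the sum of the $\nabla v_{gk}$ over the cells $k\le j$ in its run of occupied cells. A given $k$ enters at most $R_{gk}$ of these sums, each with $j<k+R_{gk}$. Thus

$$\frac{GH(H+1)}2=\sum_g\sum_{j\le H}j\,v_{gj}\le\sum_{k\le H}\nolimits^{*}|\nabla v_{gk}|\,R_{gk}(k+R_{gk})\le\big(4JG\,\Pi(v)\,Z\big)^{1/2},$$

where the last step is Cauchy–Schwarz and

$$Z=\sum_g\sum_{k\le H}\frac{N_{gk}}{\nu k}R_{gk}^2(k+R_{gk})^2 .$$

The variable $R_{gk}$ is independent of $N_{gk}$. It is stochastically dominated by a geometric variable with success probability $q=e^{-\bar f\nu}$. Eventually $q^{-2}\le J$, so

$$\mathbb EZ\le CG(J^2q^{-2}+q^{-4}\log J)\le CGJ^2q^{-2}.$$

Hence $1/\Pi^\star\le CZ/(GJ^3)=O_{\mathbb P}(q^{-2}/J)$. ∎

### Proof of Theorem 2(c)

Now $q=e^{-\nu}$ satisfies $q\sqrt J\to e^{-c}$, and $G/\log J\to\infty$. The law of $(L_{gj},R_{gj})$ does not depend on $(g,j)$. The pair $(qL_{gj},qR_{gj})$ converges in distribution to independent standard exponentials $(E_1,E_2)$.

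*Step 1: the limiting profile.* For $s,t\ge0$ let

$$W(s,t)=\frac{(1-e^{-s})(1-e^{-t})}{1+e^{-s-t}}=1-\frac{\cosh\frac{s-t}2}{\cosh\frac{s+t}2},\qquad D(s,t)=\frac{e^{-s}-e^{-t}}{1+e^{-s-t}}.$$

Then $W=0$ on both axes, $(\partial_s-\partial_t)W=D$, and $(\partial_s-\partial_t)D=W-1$. Both functions are bounded, as are their first and second derivatives and their images under $s\partial_s$ and $t\partial_t$.

Given $E_1+E_2$, the variable $E_1$ is uniform. Integration by parts along the segments $s+t=\text{const}$ gives the first equality below, and direct integration gives the second:

$$\mathbb E\big[(W^2+D^2)(E_1/a,E_2/a)\big]=\mathbb E\big[W(E_1/a,E_2/a)\big]=\phi(a). \tag{SA.3}$$

In particular $\phi$ is continuous, $0<\phi(a)<1$ for $a>0$, and $\phi(0+)=1$. So $1<\mathscr P(c)<\infty$.

*Step 2: discretization.* For $\varepsilon\ge0$ put

$$\ell_j^2=J\{u_j(1-u_j)+\varepsilon\},\qquad a_\varepsilon(u)=e^{-c}\sqrt{u(1-u)+\varepsilon}.$$

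If $\varepsilon=0$, restrict $u_j$ to a fixed compact subinterval of $(0,1)$. Let $W_{gj}$ and $D_{gj}$ be the values of $W$ and $D$ at $(L_{gj}/\ell_j,R_{gj}/\ell_j)$.

We have $\ell_j\asymp\sqrt J$ and $\ell_j/\ell_{j-1}=1+O(1/J)$. By (SA.1) and Taylor's theorem, uniformly over occupied cells,

$$\ell_j\nabla W_{gj}=D_{gj}+O(J^{-1/2}),\qquad \ell_j\nabla D_{gj}=W_{gj}-1+O(J^{-1/2}). \tag{SA.4}$$

On an empty cell, $W_{gj}=W_{g,j-1}=0$.

For a continuous function $\chi$, compactly supported in $(0,1)$ if $\varepsilon=0$, and for either sign of the exponent,

$$\frac1{JG}\sum\nolimits^*\Big(\frac{N_{gj}}{\nu}\Big)^{\pm1}\chi(u_j)(W_{gj}^2+D_{gj}^2)\to_{\mathbb P}\int_0^1\chi(u)\,\phi(a_\varepsilon(u))\,du. \tag{SA.5}$$

Indeed, given which cells are occupied, $N_{gj}$ is a zero-truncated Poisson variable. So $(N_{gj}/\nu)^{\pm1}$ has conditional mean tending to one and a bounded second moment. The expectation of the left side then converges by (SA.3). Its variance is $O(1/G)$ because the rows are independent.

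*Step 3: upper bound.* Fix $\varepsilon>0$. Let $\bar W_j=G^{-1}\sum_gW_{gj}$ and $v_{gj}=W_{gj}/\bar W_j$. Hoeffding's inequality and $G/\log J\to\infty$ give

$$\max_j|\bar W_j-\phi(a_\varepsilon(u_j))|\to_{\mathbb P}0.$$

Thus $v$ satisfies (3.4) with probability tending to one.

The variables $\sqrt J\,\nabla W_{gj}$ are bounded by (SA.4). Their means are $O(J^{-1/2})$, because the law of $(L_{gj},R_{gj})$ does not depend on $j$ and $\ell_j/\ell_{j-1}=1+O(1/J)$. Hoeffding's inequality again gives $\max_j\sqrt J|\bar W_j-\bar W_{j-1}|\to_{\mathbb P}0$.

Since $t_j\le\ell_j^2$, (SA.4) now yields, uniformly over occupied cells,

$$\mathcal E_{gj}(v)\le\frac{W_{gj}^2+D_{gj}^2}{\phi(a_\varepsilon(u_j))^2}+o_{\mathbb P}(1).$$

By (SA.5), $\Pi^\star\le\int_0^1du/\phi(a_\varepsilon(u))+o_{\mathbb P}(1)$. The integral tends to $\mathscr P(c)$ as $\varepsilon\downarrow0$.

*Step 4: lower bound.* Take $\varepsilon=0$ and a nonzero $\psi\in C_c^1(0,1)$. Put $\psi_j=\psi(u_j)$ and $\zeta_{gj}=\psi_j\ell_jD_{gj}$. Whenever cells $(g,j)$ and $(g,j+1)$ are both occupied, (SA.4) gives

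$$\psi_j=\psi_jW_{gj}+\zeta_{gj}-\zeta_{g,j+1}+O(J^{-1/2}).$$

For any chain $v$, multiply by $v_{gj}/(JG)$, sum, and sum by parts. The weights are nonnegative and average to one, so

$$\int\psi+o(1)=\frac1{JG}\sum\nolimits^*\psi_j\big(W_{gj}v_{gj}+D_{gj}\ell_j\nabla v_{gj}\big), \tag{SA.6}$$

uniformly over chains.

On the support of $\psi$, $t_j/\ell_j^2\to1$ and $t_j\asymp J$. Also,

$$v_{gj}^2\le(1+J^{-1/2})v_{g,j-1}^2+(1+J^{1/2})(\nabla v_{gj})^2.$$

Together these give $v_{gj}^2+\ell_j^2(\nabla v_{gj})^2\le(1+o(1))\mathcal E_{gj}(v)$ there. Apply Cauchy–Schwarz to (SA.6) and use (SA.5):

$$\Pi^\star\ge\frac{(\int\psi)^2}{\int\psi(u)^2\phi(a_0(u))\,du}-o_{\mathbb P}(1).$$

As $\psi$ approaches $1/\phi(a_0(\cdot))$ in $L^2$, the ratio tends to $\mathscr P(c)$. ∎

### Proof of Theorem 3

(a) Apply Lemma SA-2 with $V=(1+o_{\mathbb P}(1))\sigma^2J/n$. The remainder is $o_{\mathbb P}(J/n)+O_{\mathbb P}(J^{-3})$, and it is zero if $\mu$ is constant. Continuity of $\mu'$ gives $12J^2\int(\mu-\mu_J)^2\to\int(\mu')^2$.

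(b) Let $v$ be the optimal weights. By Theorem 2(a), the middle term of (SA.2) is $o_{\mathbb P}(1)$. We also have $(JG)^{-1}\sum_{g,j}|\tilde N_{gj}-f_{gj}|\to_{\mathbb P}0$ and $|f_{g,j+1}-f_{gj}|\le C/J$. Each $v_{gj}$ appears in (SA.2) with coefficients $j/J$ and $(J-j)/J$, which sum to one. In an empty cell, $\tilde N_{gj}$ and both adjacent weights vanish. Cauchy–Schwarz therefore gives

$$\frac1{JG}\sum_g\sum_{j<J}|v_{gj}-f_{gj}|\to_{\mathbb P}0. \tag{SA.7}$$

Let $\bar m_{gj}$ be the cell mean of $m_g(x_i)$, with $\bar m_{gj}=m_g(u_j)$ in an empty cell. The conditional mean of $\widehat\beta_k-\widehat\beta_1$ is

$$\frac1G\sum_g\sum_{j<k}v_{gj}(\bar m_{g,j+1}-\bar m_{gj}).$$

Each difference is $O(1/J)$. By (SA.7), replacing $v_{gj}$ with $f_{gj}$ changes the sum by $o_{\mathbb P}(1)$, uniformly in $k$. Replacing $\bar m_{gj}$ with $m_g(u_j)$ then changes it by $O(1/J)$, by summation by parts. What remains is within $O(1/J)$ of $G^{-1}\sum_g\int_0^{u_k}f_gm_g'=\theta_n(u_k)$. Finally, $V\to_{\mathbb P}0$. ∎

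## SA-3 Minimax Rates

### Upper bound in Theorem 4(a)

*Case $T\le n^{1/4}$.* Here $J=\lceil(nT)^{1/5}\rceil\ge T$, so $\nu\le1$. Let $K_j$ be the number of groups present in both bins $j$ and $j+1$. It is a sum of independent indicators, and

$$\mathbb EK_j\ge G(1-e^{-\underline f\nu})^2\ge c_0J^3.$$

By Chernoff's bound, all $K_j$ are at least $c_0J^3/2$, except on an event of probability at most $Je^{-c_0J^3/8}\le CJ^{-2}$.

If some $K_j$ is zero, report the zero plot, whose loss is at most one. Otherwise $\mathcal E_{gj}\le2J(v_{g,j-1}^2+v_{gj}^2)$, so Lemma 1 gives $V\le4\sigma^2\sum_j1/K_j$. This is at most $CJ^{-2}$ off the exceptional event and at most $CJ$ on it. Since $J^2e^{-c_0J^3/8}\le CJ^{-2}$, Lemma SA-2 bounds the risk by $CJ^{-2}\le C(nT)^{-2/5}$.

*Case $T>n^{1/4}$.* Here $J=\lfloor\min\{T,n^{1/3}\}\rfloor$, so $\nu\ge1$. Break ties between nearest cells to the left, and let an empty group contribute zero. The index of the nearest occupied cell is nondecreasing in $j$, so the plot is faithful.

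Let $d_{gj}$ be the distance from $j$ to that cell, with $d_{gj}=J$ for an empty group. Then $\mathbb P[d_{gj}\ge r]\le e^{-\underline f\nu r}$ for $r\ge1$. Up to a constant shift, the conditional bias on $\mathcal B_j$ is at most $G^{-1}\sum_g(1+d_{gj})/J$ in absolute value. Its mean square is at most $CJ^{-2}$.

The reciprocal count of the nearest occupied cell is at most $2/(N_{gj}+1)$, whose mean is at most $2/(\underline f\nu)$. The expected variance is therefore at most $C/(G\nu)=CJ/n$. The risk is at most $C(T^{-2}+n^{-2/3})$.

Since $T^{-2}\le(nT)^{-2/5}$ exactly when $T\ge n^{1/4}$, the two cases give the stated bound. ∎

### Lower bounds in Theorem 4

Let $\delta^2$ be the maximal risk in question. We may assume that $\delta$ is below a small constant, since otherwise there is nothing to prove.

*Step 1: every linear plot has $\delta^2\ge c_0n^{-2/3}$ over the Lipschitz class.* Let $b_k(x)=\sqrt2\cos(\pi kx)$, and write $\int b_k\widehat\theta=\sum_ia_{ik}y_i$. Take $\lambda=0$ and $\mu=b_k/(\sqrt2\pi k)$. For $1\le k\le1/(2\sqrt2\pi\delta)$, the risk bound gives $\mathbb E\sum_ia_{ik}b_k(x_i)\ge1/2$.

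Since $\mathbb E\sum_ib_k(x_i)^2=n$, Cauchy–Schwarz yields $\mathbb E\sum_ia_{ik}^2\ge1/(4n)$. Summing over $k$ and using Bessel's inequality gives $\delta^2\ge c_0/(n\delta)$.

*Step 2: bias identities for a faithful plot.* For $\varphi\in C_c^1(0,1)$, Lemma SA-1 gives

$$S(\varphi):=-\int\varphi'\,\widehat\theta=\sum_e\Big(\int\varphi\,dF_e\Big)\Delta_ey .$$

Because $\int\varphi'=0$, every $\mu$ in the class satisfies

$$\mathbb E\Big|S(\varphi)-\int\varphi\,d\mu\Big|^2\le\delta^2\int|\varphi'|^2. \tag{SA.8}$$

Fix $\psi\in C_c^1(0,1)$ with $\psi\ge0$ and $\int\psi=1$, and put $\kappa_e=\int\psi\,dF_e\ge0$. Taking $\varphi=\psi$ and $\mu(x)=x$ gives

$$\Big|\mathbb E\sum_e\kappa_e|e|-1\Big|\le C\delta. \tag{SA.9}$$

Next, for real $k\ge1$, take $\varphi=\psi e^{-\mathrm ikx}$ and $\mu=e^{\mathrm ikx}/(\mathrm ik)$. Apply (SA.8) to real and imaginary parts, and combine the means by linearity. Here $\int\varphi\,d\mu=1$ and $\int|\varphi'|^2\le Ck^2$. Because $dF_e$ is a nonnegative measure, $|\int\varphi\,dF_e|\le\kappa_e$. Therefore

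$$\mathbb E\sum_e\kappa_e\,\frac2k\Big|\sin\frac{k|e|}2\Big|\ge1-Ck\delta. \tag{SA.10}$$

For $h>0$, call a gap *short* if $|e|\le h$ and *long* otherwise. Let $M_s$ and $M_l$ be the contributions of short and long gaps to $\mathbb E\sum_e\kappa_e|e|$.

*Step 3: reliance on short gaps forces variance.* We claim that

$$\bar fTh\le\tfrac14\quad\Longrightarrow\quad M_s-M_l\le C\delta\sqrt{nTh^3}. \tag{SA.11}$$

Put $\xi_e=|e|$ for short gaps and $\xi_e=-|e|$ for long gaps. In each group, set $z=0$ at the leftmost observation. Across each gap, update $z$ to $\max\{z+\xi_e,0\}$. Then $\Delta_ez\ge\xi_e$.

Write $S(\psi)=\sum_ia_iy_i$. By (SA.8), $\sigma^2\mathbb E\sum_ia_i^2\le C\delta^2$. Since $\kappa_e\ge0$,

$$M_s-M_l\le\mathbb E\sum_e\kappa_e\Delta_ez=\mathbb E\sum_ia_iz_i\le C\delta\Big(\mathbb E\sum_iz_i^2\Big)^{1/2}.$$

By the Mecke formula (Last and Penrose, 2017, Theorem 4.1),

$$\mathbb E\sum_iz_i^2=\sum_g\int_0^1Tf_g(x)\,\mathbb E[z_g(x)^2]\,dx,$$

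where $z_g(x)$ is the value assigned to a point added to group $g$ at $x$. The recursion makes $z_g(x)$ the maximum, over $r\ge0$, of the sum of $\xi_e$ over the $r$ gaps immediately to the left of $x$.

Reveal these gaps from right to left. Given the previous ones, each is short with probability at most $p=\bar fTh$. Hence $z_g(x)/h$ is at most the maximum of a walk $U_r$ that moves up by one at a short gap and down by one otherwise. The process $((1-p)/p)^{U_r}$ is a supermartingale, so

$$\mathbb P\Big[\max_rU_r\ge m\Big]\le\Big(\frac p{1-p}\Big)^m\le(2p)^m.$$

Thus $\mathbb E[z_g(x)^2]\le h^2\sum_{m\ge1}(2m-1)(2p)^m\le12ph^2$. This gives $\mathbb E\sum_iz_i^2\le12\bar f\,nTh^3$ and proves (SA.11).

*Step 4: part (a).* Set $h=4/k$. On a long gap, $(2/k)|\sin(k|e|/2)|\le|e|/2$. So (SA.9) and (SA.10) give

$$M_s+M_l\le1+Ck\delta,\qquad M_s+\tfrac12M_l\ge1-Ck\delta .$$

Consequently,

$$M_s-M_l=4\big(M_s+\tfrac12M_l\big)-3(M_s+M_l)\ge1-7Ck\delta.$$

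Choose $k=1/(14C\delta)$. Then $M_s-M_l\ge\frac12$, and $h$ is a constant multiple of $\delta$. If $\bar fTh>\frac14$, then $\delta^2\ge c_0T^{-2}$. Otherwise (SA.11) gives $nT\delta^5\ge c_0$, that is, $\delta^2\ge c_0(nT)^{-2/5}$. Together with Step 1, this proves the lower bound in (a).

*Step 5: part (c).* With $k=1$, Steps 2 and 3 use only the functions $x$, $\sin x$ and $\cos x$. On $[0,1]$ we have $2\sin(t/2)\le t-t^3/25$. Subtracting (SA.10) from (SA.9) gives $\mathbb E\sum_e\kappa_e|e|^3\le C\delta$, so $M_l\le C\delta/h^2$.

Take $h$ to be a large constant times $\sqrt\delta$. Then (SA.9) gives $M_s-M_l\ge\frac12$. If $\bar fTh>\frac14$, then $\delta^2\ge c_0T^{-4}$. Otherwise (SA.11) gives $nT\delta^{7/2}\ge c_0$, that is, $\delta^2\ge c_0(nT)^{-4/7}$. ∎

## SA-4 The Semi-linear Benchmark

Let $\mathbf N_g\in\mathbb R^J$ be row $g$ of the table, with total $T_g$ and $\tau_g=\mathbb ET_g$. Let $\mathbf p_g=\mathbb E\mathbf N_g/\tau_g$, whose entries are of order $1/J$. The Gram matrix of the group-demeaned bin indicators is

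$$\mathbf Q=\sum_g\mathbf Q_g,\qquad \mathbf Q_g=\operatorname{diag}(\mathbf N_g)-\mathbf N_g\mathbf N_g'/T_g,$$

with $\mathbf Q_g=0$ for an empty group. Eigenvalues and inverses below refer to the orthogonal complement of the constant vector. There,

$$\operatorname{diag}(\mathbf p_g)-\mathbf p_g\mathbf p_g'\succeq\big(\min_j\mathbf p_{g,j}\big)\mathbf I. \tag{SA.12}$$

The integrated variance of the semi-linear binscatter is $\sigma^2\operatorname{tr}(\mathbf Q^{-1})/J$.

### Proof of Lemma 2

Let $\mathbf S$ have columns $\mathbf N_g/\sqrt{G\nu T_g}$, taken to be zero for empty groups. Let $\mathbf S_0$ have columns $\sqrt{\tau_g/(G\nu)}\,\mathbf p_g$. Given $T_g$, the vector $\mathbf N_g$ is multinomial, and $\mathbb E(\sqrt{T_g}-\sqrt{\tau_g})^2\le1$. Hence $\mathbb E\|\mathbf S-\mathbf S_0\|_F^2\le2/\nu\to0$. Also $\|\mathbf S_0\|_F^2\le C$.

The bin totals are Poisson with mean $G\nu=n/J$, so they equal $(1+o_{\mathbb P}(1))G\nu$ uniformly. It follows that

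$$\mathbf Q/(G\nu)=\mathbf I-\mathbf S_0\mathbf S_0'+o_{\mathbb P}(1)$$

in operator norm. Moreover,

$$\mathbf I-\mathbf S_0\mathbf S_0'=\frac1{G\nu}\sum_g\tau_g\big(\operatorname{diag}(\mathbf p_g)-\mathbf p_g\mathbf p_g'\big).$$

By (SA.12), its $J-1$ eigenvalues lie in $[\underline f,1]$. Their deviations from one sum to at most $\|\mathbf S_0\|_F^2\le C$. Weyl's inequality now gives $G\nu\operatorname{tr}(\mathbf Q^{-1})/J\to_{\mathbb P}1$. ∎

### Proof of Theorem 4(b)

The lower bound is Step 1 of Section SA-3. For $T>n^{1/3}$, the upper bound follows from part (a). So let $T\le n^{1/3}$ and $J=\lfloor n^{1/3}\rfloor$, where we may assume $J\ge2$.

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Consider a sum of independent positive semidefinite matrices of dimension $d$, each of norm at most $b$, whose mean has smallest eigenvalue $m$. Then the smallest eigenvalue of the sum exceeds $m/2$, except with probability at most $d\,e^{-m/(8b)}$.

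We have $\mathbb E[\mathbf Q_g\mid T_g]=(T_g-1)_+(\operatorname{diag}(\mathbf p_g)-\mathbf p_g\mathbf p_g')$. Since $T\ge1$,

$$\mathbb E(T_g-1)_+\ge c_0T,\qquad \mathbb E[T_g\mathbb 1(T_g>KT)]\le CT/K.$$

Fix $K$ large, and apply the inequality to the matrices $\mathbf Q_g\mathbb 1(T_g\le KT)$, whose norms are at most $KT$. By (SA.12), $\lambda_{\min}(\mathbf Q)\ge c_0n/J$ except on an event of probability at most $Je^{-c_0G/J}$. This is at most $Cn^{-2/3}$ because $G/J\ge n^{1/3}$.

On that event, which depends only on the design, report the zero plot. Otherwise report the semi-linear binscatter. Its variance is at most $\sigma^2/\lambda_{\min}(\mathbf Q)\le CJ/n$. With $r_i$ as in Lemma SA-2, its squared bias is at most

$$J^{-2}+\frac{\sum_ir_i^2}{J\lambda_{\min}(\mathbf Q)}.$$

Since $\mathbb E\sum_ir_i^2\le n/J^2$, the risk is at most $C(J/n+J^{-2})\le Cn^{-2/3}$. ∎
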